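# A Short Proof of the Clique Decomposition for Exponential Families

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the decomposition result of Altun, Smola and Hofmann: an exponential family of positive Markov random fields has a sufficient statistic with one block per maximal clique, and the kernel of this statistic is a sum of clique kernels. The proof is a single induction, applied directly to the feature map. It needs neither the Hammersley-Clifford Theorem, which follows as a corollary, nor Möbius inversion, nor an expansion in a basis. We also show that a change of statistic is in general unavoidable, and we determine when a prescribed kernel decomposes.

## 1 Introduction

Kernel methods for structured prediction rely on kernels which split into local pieces. For Conditional Random Fields [Lafferty et al., 2001], such kernels were justified by Altun et al. [2004, Lemma 5]. Their result says that an exponential family of positive densities, Markov with respect to a graph with maximal cliques $\mathcal C=\{C_1,\dots,C_n\}$, has a sufficient statistic of the form

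$$\Psi(z)=\big(\Phi_{C_1}(z_{C_1}),\dots,\Phi_{C_n}(z_{C_n})\big), \tag{1}$$

with kernel

$$\langle\Psi(z),\Psi(z')\rangle=\sum_{C\in\mathcal C}k_C(z_C,z'_C). \tag{2}$$

They use one symbol for $\Psi$ and for the statistic $\Phi$ which defines the family. The two must be distinguished, since (1) and (2) are false for an arbitrary prescribed $\Phi$ (Example 6). Their argument passes to a new statistic and uses the same parameter in every block. This is the statement that we prove, for arbitrary finite graphs, general state spaces and feature spaces of any dimension.

The original argument has two layers. It invokes the Hammersley-Clifford Theorem for each vector of an orthonormal basis, and then assembles the scalar potentials into feature vectors. In infinite dimensions the second layer needs a further justification, because potentials are not unique and an arbitrary choice need not be square summable. Hofmann et al. [2008, Proposition 20] give a version for the kernel of $\Phi$ itself, with a sum over pairs of cliques. It starts from functions which are already known to decompose.

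The first layer has many proofs. The standard ones expand the log-density into interaction terms, usually by Möbius inversion, and show that the terms outside cliques cancel [Grimmett, 1973, Besag, 1974, Lauritzen, 1996]. That expansion also applies to vector-valued functions [Cernuschi-Frías, 2007]. Borkar [n.d.] argues by a change of measure. Two other proofs are closest to ours, and both contain the identity (5) below in multiplicative form. Grimmett [2010, Section 7.1], proving a theorem of Brook [1964], uses it to refine a factorization one missing edge at a time, while preserving the separations already achieved. Kahle and Sullivant [2024, Section 6] use it recursively for binary variables, to show that a Markov distribution is determined by its values on cliques. They then match these values to a factorizing model by an algebraic independence lemma.

The recursion is therefore not new. Our observation is that it holds for the feature map itself, and that its output already is the required decomposition. There is then no factorization to maintain, no model to match, and no second layer.

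## 2 Exponential Families on Graphs

### 2.1 Definitions

Let $G=(V,E)$ be a finite undirected graph. A *clique* is a set of pairwise adjacent vertices, possibly empty, and a *non-edge* is a pair of distinct non-adjacent vertices. Each vertex $v$ carries a $\sigma$-finite measure space $(\mathcal Z_v,\mu_v)$. Densities and null sets refer to the product $(\mathcal Z,\mu)$ of these spaces. We write $z_A\in\mathcal Z_A$ for the restriction of $z\in\mathcal Z$ to $A\subseteq V$.

Let $\Phi$ be a measurable map from $\mathcal Z$ to a real Hilbert space $\mathcal H$, with kernel $k(z,z')=\langle\Phi(z),\Phi(z')\rangle$. Given a positive probability density $p_0$, consider the family

$$p(z|\theta)=p_0(z)\exp\big(\langle\Phi(z),\theta\rangle-g(\theta)\big),\qquad\theta\in\Theta\subseteq\mathcal H, \tag{3}$$

where the log-partition function $g$ is finite on $\Theta$. We take $\mathcal H$ to be separable, and $\Theta$ to contain $0$ and to have dense linear span. Remark 5 shows that these conventions lose no generality.

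### 2.2 The Markov Property

We assume only the pairwise Markov property, which is the weakest of the usual versions. A density $p$ is *Markov* if, for every non-edge $\{u,v\}$, the variables $Z_u$ and $Z_v$ are independent given $Z_R$, where $R=V\setminus\{u,v\}$. This means that $p(z)=p(z_v|z_R)\,p(z_u,z_R)$ almost everywhere. For positive $p$ we may take logarithms and obtain

$$\log p(z)=a(z_{V\setminus u})+b(z_{V\setminus v})\quad\text{almost everywhere}, \tag{4}$$

with real-valued functions $a$ and $b$.

## 3 Clique Kernels for Markov Networks

The only property of cliques that we need is that every other vertex set contains a non-edge.

**Lemma 1 (Reduction to Cliques)** *Let $f$ map the subsets of $V$ to a real vector space, and suppose that*

$$f(A)=f(A\setminus u)+f(A\setminus v)-f(A\setminus\{u,v\}) \tag{5}$$

*whenever $A$ contains the non-edge $\{u,v\}$. Then $f(V)=\sum_K c_Kf(K)$, where $K$ ranges over the cliques and the integers $c_K$ do not depend on $f$.*

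**Proof** We show by induction on $|A|$ that every $f(A)$ has such an expansion. If $A$ is a clique, there is nothing to prove. Otherwise apply (5) to the first non-edge of $A$ in some fixed order. All three sets on the right are smaller than $A$. ∎

**Theorem 2 (Decomposition of Statistics and Kernels)** *Suppose that every density in (3) is Markov. Then there are measurable maps $\Phi_C:\mathcal Z_C\to\mathcal H$ such that, for all $z$ outside a null set,*

$$\Phi(z)=\sum_{C\in\mathcal C}\Phi_C(z_C). \tag{6}$$

*The map $\Psi:\mathcal Z\to\mathcal H^n$ defined by (1) is a sufficient statistic for the family: for these $z$ and all $\theta\in\Theta$,*

$$p(z|\theta)=p_0(z)\exp\big(\langle\Psi(z),(\theta,\dots,\theta)\rangle-g(\theta)\big). \tag{7}$$

*Its kernel satisfies (2), with positive semidefinite kernels $k_C$.*

**Proof** Given a reference point $w\in\mathcal Z$, let $z^A$ be the configuration which agrees with $z$ on $A$ and with $w$ elsewhere. We will apply Lemma 1 to $f(A)=\Phi(z^A)$.

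We first choose $w$. Take a countable set $\Theta_0\subseteq\Theta$ which contains $0$ and has dense span. Let $N$ be a null set outside which (4) holds for all non-edges and all $p(\cdot|\theta)$ with $\theta\in\Theta_0$. For each $A$, the set $\{(z,w):z^A\in N\}$ is null, since it is $N\times\mathcal Z$ with its coordinates reordered. By Fubini's theorem we can fix $w$ such that, for almost every $z$, no $z^A$ lies in $N$. Consider such a $z$. (For probability mass functions $N$ is empty, and any $w$ and $z$ will do.)

Let $\{u,v\}\subseteq A$ be a non-edge. If a function $h$ on $\mathcal Z$ ignores coordinate $u$ or coordinate $v$, then $A\mapsto h(z^A)$ satisfies (5), because the four terms cancel in pairs. By (4) and linearity, (5) therefore holds for

$$A\mapsto\log p(z^A|\theta)-\log p(z^A|0)+g(\theta)=\langle\Phi(z^A),\theta\rangle,\qquad\theta\in\Theta_0 .$$

Since $\Theta_0$ has dense span, (5) holds for $A\mapsto\Phi(z^A)$. Lemma 1 gives

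$$\Phi(z)=\sum_K c_K\,\Phi(z^K). \tag{8}$$

The term indexed by $K$ is a measurable function of $z_K$ alone. Assign each clique to one maximal clique containing it, and let $\Phi_C$ be the sum of the terms assigned to $C$. This proves (6). Taking the scalar product with $\theta$ gives (7), and (2) holds with $k_C(z_C,z'_C)=\langle\Phi_C(z_C),\Phi_C(z'_C)\rangle$. ∎

This completes the proof of the main result. All sums in it are finite, so no question of convergence arises. Expanding the scalar product in (6) also yields the form given by Hofmann et al. [2008] for the original kernel: for $z,z'$ outside the null set,

$$k(z,z')=\sum_{C,D\in\mathcal C}\langle\Phi_C(z_C),\Phi_D(z'_D)\rangle. \tag{9}$$

The rest of the paper records consequences and examines the scope of the theorem. We begin with the result on which the original proof was built.

**Corollary 3 (Hammersley-Clifford)** *A positive density $p$ is Markov if and only if $\log p(z)=\sum_{C\in\mathcal C}\psi_C(z_C)$ almost everywhere, for some measurable real functions $\psi_C$.*

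**Proof** Suppose that $p$ is Markov, and choose $w$ as above for this one density. For almost every $z$, the map $A\mapsto\log p(z^A)$ satisfies (5). Apply Lemma 1 and group the terms as before.

Conversely, no clique contains both ends of a non-edge $\{u,v\}$. Hence a density of the stated form is the product of a factor free of $z_u$ and a factor free of $z_v$, which gives the conditional independence. ∎

**Remark 4 (Explicit Kernels)** The construction determines the clique kernels from finitely many evaluations of $k$:

$$k_C(z_C,z'_C)=\sum_{K,L\text{ assigned to }C}c_Kc_L\,k\big(z^K,(z')^L\big).$$

To find the coefficients, fix a clique $L$ and let $f(A)$ be the indicator of $L\subseteq A$. This $f$ satisfies (5), since $L$ omits an end of every non-edge. Thus $\sum_{K\supseteq L}c_K=1$, which determines the $c_K$ from the maximal cliques downwards. They are the counting numbers familiar from the cluster variation method [Yedidia et al., 2005]. For a chain on $1,\dots,T$ with $T\ge2$, equation (8) reads

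$$\Phi(z)=\sum_{t=1}^{T-1}\Phi\big(z^{\{t,t+1\}}\big)-\sum_{t=2}^{T-1}\Phi\big(z^{\{t\}}\big).$$

**Remark 5 (General Parameter Spaces)** Let $\mathcal H$ and $\Theta\neq\emptyset$ be arbitrary, with every $\langle\Phi(\cdot),\theta\rangle$, $\theta\in\mathcal H$, measurable. We can reach the conventions of Section 2.1 without changing any distribution in the family.

The vectors $\theta$ with $\langle\Phi(\cdot),\theta\rangle=0$ almost everywhere form a closed subspace $\mathcal M$, and $\mathcal M^\perp$ is separable. Otherwise $\mathcal M^\perp$ would contain an uncountable orthonormal set. For some $\epsilon>0$, infinitely many of its members $e_i$ would then satisfy $\Pr_{p_0}(|\langle\Phi,e_i\rangle|>\epsilon)>\epsilon$. This is impossible, as $\langle\Phi(z),e_i\rangle\to0$ for every $z$ by Bessel's inequality. So we may project $\Phi$ and $\Theta$ onto the separable space $\mathcal M^\perp$.

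Next fix $\theta_0\in\Theta$. Take $p(\cdot|\theta_0)$ as the base density and $\theta-\theta_0$ as the parameter, and project $\Phi$ onto the closed span of $\Theta-\theta_0$. The new parameter set contains $0$ and has dense span in that space.

## 4 Decomposing a Prescribed Kernel

Theorem 2 replaces $\Phi$ by $\Psi$ and ties the parameters of the blocks. Unless $G$ is complete, neither feature can be removed.

**Example 6 (Two Coins)** Let $\{u,v\}$ be a non-edge, let all variables take values in $\{0,1\}$, and let $p_0$ be uniform. Take $\Theta=\mathcal H=\mathbb R$ and $\Phi(z)=z_u+z_v$. The variables are independent for every $\theta$, so the family is Markov. If $e_u$ and $e_v$ are the configurations with a single $1$, at $u$ and at $v$ respectively, then

$$k(e_u,e_v)-k(0,e_v)-k(e_u,0)+k(0,0)=1.$$

The same expression vanishes for every function of $(z_C,z'_C)$, since a clique $C$ omits $u$ or $v$. Hence (2), and with it (1), fails for $\Psi=\Phi$.

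Nor can this family be generated by a statistic of the form (1) whose block parameters vary independently of one another. Changing one block parameter alters the log-density by a function of $z_C$. Within the family this function must equal $t(z_u+z_v)$ plus a constant, which forces $t=0$. Changing the blocks one at a time, we would conclude that the family has only one member.

The obstruction is that two non-adjacent variables move $\Phi$ in directions which are not orthogonal. For identity (2) there is no other obstruction, as a second application of Lemma 1 shows.

**Proposition 7 (Orthogonal Increments)** *Let $\Phi:\mathcal Z\to\mathcal H$ be any map, with kernel $k$. Let $U_v$ be the span of the vectors $\Phi(x)-\Phi(x')$, where $x$ and $x'$ differ only at $v$. There are real functions $k_C$ with $k(z,z')=\sum_{C\in\mathcal C}k_C(z_C,z'_C)$ for all $z,z'$ if and only if $U_u\perp U_v$ for every non-edge $\{u,v\}$.*

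**Proof** Suppose that $k$ has this form. Let $\{u,v\}$ be a non-edge, let $x,x'$ differ only at $u$, and let $y,y'$ differ only at $v$. Then

$$\langle\Phi(x)-\Phi(x'),\Phi(y)-\Phi(y')\rangle=k(x,y)-k(x',y)-k(x,y')+k(x',y')=0,$$

because every clique omits $u$ or $v$.

Conversely, fix $w,z,z'$ and put $f(A)=k(z^A,(z')^A)$. For a non-edge $\{u,v\}\subseteq A$ set

$$r=\Phi(z^{A\setminus\{u,v\}}),\qquad s=\Phi(z^{A\setminus v})-r\in U_u,\qquad t=\Phi(z^{A\setminus u})-r\in U_v .$$

The vector $\Phi(z^A)-r-s-t$ lies in both $U_u$ and $U_v$, so it is zero. Define $r',s',t'$ in the same way from $z'$. Then

$$f(A)-f(A\setminus u)-f(A\setminus v)+f(A\setminus\{u,v\})=\langle s,t'\rangle+\langle t,s'\rangle=0.$$

Lemma 1 gives $k(z,z')=\sum_Kc_K\,k(z^K,(z')^K)$, and we group the terms by maximal cliques. ∎

In contrast to Theorem 2, this proposition makes no claim that the summands are positive semidefinite.

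## 5 Discussion

The clique decomposition comes from one operation. Whenever two non-adjacent variables are both free, the feature vector can be rewritten as three feature vectors with fewer free variables. The rewriting stops when the free variables form a clique. Since the operation is linear and depends only on the graph, it treats log-densities and Hilbert space features alike.

The decomposition is not unique, as it depends on the reference point and on the grouping of terms. Moreover, estimation with the kernel (2) and unconstrained block parameters takes place in a family which contains the original one. Example 6 shows that this family must sometimes be strictly larger.

## References

Y. Altun, A. J. Smola, and T. Hofmann. Exponential families for conditional random fields. In *Uncertainty in Artificial Intelligence*, pages 2–9, 2004. arXiv:1207.4131.

J. Besag. Spatial interaction and the statistical analysis of lattice systems. *Journal of the Royal Statistical Society B*, 36:192–236, 1974.

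V. S. Borkar. A simple proof of the Hammersley–Clifford theorem. *Applicationes Mathematicae*, online first version, n.d.

D. Brook. On the distinction between the conditional probability and the joint probability approaches in the specification of nearest-neighbour systems. *Biometrika*, 51:481–483, 1964.

B. Cernuschi-Frías. Mixed states Markov random fields with symbolic labels and multidimensional real values. INRIA Research Report 6255, 2007. arXiv:0707.3986.

G. R. Grimmett. A theorem about random fields. *Bulletin of the London Mathematical Society*, 5:81–84, 1973.

G. R. Grimmett. *Probability on Graphs*. Cambridge University Press, 2010.

T. Hofmann, B. Schölkopf, and A. J. Smola. Kernel methods in machine learning. *Annals of Statistics*, 36:1171–1220, 2008.

T. Kahle and S. Sullivant. Lattice supported distributions and graphical models. arXiv:2411.03139, 2024.

J. Lafferty, A. McCallum, and F. Pereira. Conditional random fields: Probabilistic models for segmenting and labeling sequence data. In *International Conference on Machine Learning*, pages 282–289, 2001.

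S. L. Lauritzen. *Graphical Models*. Oxford University Press, 1996.

J. S. Yedidia, W. T. Freeman, and Y. Weiss. Constructing free-energy approximations and generalized belief propagation algorithms. *IEEE Transactions on Information Theory*, 51:2282–2312, 2005.
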